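\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,cite}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\1}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the exact price of misspecification\\ in singular change-point models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arrival time of a Poissonian signal is estimated from $n$ independent trajectories whose real intensity is only known to lie within $L^1$-distance $h$ of the theoretical one. For every monotone front, the minimax error in the sense of Huber is found up to a factor depending only on the confidence level. For a class including smooth, cusp-type and discontinuous fronts, the contamination is shown to act as a blurring of the front over the time $nh^2$, and the exact constant is found whenever this time is large compared with the error in the uncontaminated model. A cusp of order $\kappa\in(0,1/2)$ has three regimes, with errors of order $n^{-1/(2\kappa+1)}$, $h^{1-2\kappa}n^{-\kappa}$ and $h$. Finally, an estimator is constructed which uses neither $h$ nor the level, order and shape of the signal. In the first regime it has the limit law of the efficient estimator of the correctly specified model. In the second it loses a factor of order $(\ln\ln n)^\kappa$, and this loss is optimal including the constant.
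\end{abstract}

\section{Introduction}

When a model is only approximately true, one can ask what happens to the usual estimators, and one can ask what the best estimator is still able to do. For regular models both questions go back to Huber. He showed that the minimax test between two contaminated hypotheses uses a clipped likelihood ratio~\cite{Hub65}, and derived from it minimax confidence limits for location families with monotone likelihood ratio~\cite{Hub68}. The asymptotic version for smooth families and neighborhoods of size $n^{-1/2}$ is due to Huber-Carol and Rieder (see~\cite{Ri80,Ri94}).

For the arrival time of a Poissonian signal, the literature deals mainly with the first question. If the front of the signal is a jump, the pseudo maximum likelihood estimator (p-MLE) can remain consistent with a wrong intensity~\cite{DK01}. If the front is a cusp of order $\kappa\in(0,1/2)$, the error in the correct model is of order $n^{-1/(2\kappa+1)}$ (see~\cite{PR68,IH81,D03,DKKN18}). Chernoyarov, Dachian and Kutoyants~\cite{CDK22} showed that in this case a wrong level of the signal already makes the p-MLE converge to a wrong value, and only at the rate $n^{-1/(3-2\kappa)}$. Their result leaves open whether this fragility belongs to the estimator or to the problem.

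In this work we answer the second question for such models. Let $R_n(h)$ be the minimax error when the real intensity is an arbitrary function within $L^1$-distance $h$ of the theoretical one. For smooth~(a), cusp-type~(b) and discontinuous~(c) fronts we obtain
\[
\text{a)}\ R_n(h)\asymp\frac1{\sqrt n}+h,\qquad
\text{b)}\ R_n(h)\asymp n^{-\frac1{2\kappa+1}}+\frac{h^{1-2\kappa}}{n^\kappa}+h,\qquad
\text{c)}\ R_n(h)\asymp\frac1n+h.
\]
These are special cases of a theorem on general monotone fronts. It also shows that, above an explicit level of contamination, Huber's two-point bound is asymptotically exact, although the model need have neither a monotone likelihood ratio nor a finite Fisher information. We then treat a cusp whose parameters, background and contamination level are all unknown. In particular, in the setting of~\cite{CDK22} the misspecification turns out to cost nothing.

Let us mention the closest results. Chen, Gao and Ren~\cite{CGR16,CGR18} bound the error under contamination from below by the maximum of the uncontaminated rate and a modulus of continuity (here of order $h$), and attain this bound in many models. The middle term in~(b) exceeds it by a power of $n$. A delicate dependence on the contamination level is known for tests between two distributions~\cite{PJL,VPJ26}. Mixed rates and costs of adaptation appear in pointwise density estimation~\cite{LG19}. Without contamination, Compton and Valiant~\cite{CV25} attain the two-point bound for unimodal densities up to a logarithm in the sample size, a smoothed Fisher information is used in~\cite{GLPV22}, and Raimondo~\cite{Ra98} obtains the minimax rate for a cusp on a nonparametric background in regression.

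Besides Huber's clipped test, the proofs use the Le Cam--Birg\'e construction of estimators from tests~\cite{LC73,Bi83}, the method of Ibragimov and Khasminskii~\cite{IH81} and Lepski's choice of scale~\cite{Le90}.

\section{Asymptotic behavior of the minimax error}

We observe independent Poisson processes $X_1,\dots,X_n$ on $[0,\tau]$ with \emph{real} intensity $\lambda_*$, and put
\[
N=\sum_{j=1}^nX_j,\qquad \pi(t)=N(t)-n\int_0^t\lambda_*(s)\,\dd s.
\]
The \emph{theoretical} intensity is $\lambda(t-\vt)$, where $\vt$ belongs to a nondegenerate compact interval $\Theta\subset(0,\tau-\delta)$. The \emph{front} $\lambda$ is any nondecreasing function equal to $\lambda_0>0$ on $(-\infty,0)$ and to $\lambda_0+S$, $S>0$, on $(\delta,\infty)$.

We call the front \emph{unimodal} if, for every $r>0$, the ratio $\lambda(t+r)/\lambda(t-r)$ is a unimodal function of $t$. This holds if $\lambda$ is concave on $[0,\infty)$, with or without a jump at $0$: the ratio is nondecreasing for $t<r$ and nonincreasing for $t\geq r$. In particular it holds for the cusp-type front of~\cite{CDK22},
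\begin{equation}\label{cusp}
\lambda(t)=\lambda_0+a\min(t_+,\delta)^\kappa,\qquad a=S\delta^{-\kappa},\quad \kappa\in(0,1/2).
\end{equation}

Let $\cU(\vt,h)$ be the set of all $\lambda_*\geq0$ such that $\int_0^\tau|\lambda_*(t)-\lambda(t-\vt)|\,\dd t\leq h$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Following~\cite{Hub68}, the \emph{minimax error} $R_n(h)$ is the infimum of the numbers $r$ for which some (possibly randomized) estimator $T$ satisfies
\[
\Pb_{\lambda_*}(T>\vt+r)\leq\alpha,\qquad \Pb_{\lambda_*}(T<\vt-r)\leq\alpha
\qquad\text{for all }\vt\in\Theta,\ \lambda_*\in\cU(\vt,h).
\]

We need some notation. Integrals without limits are over $\RR$, and $C$ is a positive constant which may change from line to line. For $r>0$ put
\[
m=\frac{\lambda(\cdot+r)+\lambda(\cdot-r)}2,\qquad
\Delta=\frac{\lambda(\cdot+r)-\lambda(\cdot-r)}2,\qquad
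G(r,y)=\int(\Delta-ym)_+.
\]
Note that $G(r,0)=Sr$. Let $c=c(r,h)\in[0,1)$ be the smallest $y\geq0$ with $G(r,y)\leq h$, and
\[
\psi=\min(\Delta/m,\,c),\qquad \nu=(\Delta-cm)_+,\qquad D^2(r,h)=\int\psi^2m.
\]
We have $\int\nu\leq h$, with equality if $c>0$, and $\psi=c$ wherever $\nu>0$. Moreover,
\begin{equation}\label{lfd}
\Delta=\psi m+\nu,\qquad \lambda(\cdot\pm r)\mp\nu=m(1\pm\psi),\qquad \int\psi\Delta=D^2+ch.
\end{equation}
The intensities $m(1\pm\psi)$ play the role of Huber's least favorable pair. Define $\rho_n(h)$ by
\[
nD^2\bigl(\rho_n(h),h\bigr)=z^2
\]
(the solution exists and is unique by Lemma~\ref{L1}), and put
\[
d^2(\ell)=\int\bigl[\lambda(t+\ell)-\lambda(t)\bigr]^2\,\dd t.
\]

\begin{theorem}\label{T1}
Let $h=h_n\to0$. The front may depend on $n$, with $\lambda_0,S,\delta$ fixed.

i) For any front and all large $n$ we have $C_\alpha^{-1}\rho_n(h)\leq R_n(h)\leq C_\alpha\rho_n(h)$, where $C_\alpha$ depends only on $\alpha$.

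ii) For unimodal fronts,
\[
R_n(h)\asymp\frac{\ell}{\sqrt n\,d(\ell)},\qquad \ell=\max\{nh^2,\rho_n(0)\},
\]
with constants depending only on $\alpha,\lambda_0,S$.

iii) For unimodal fronts, if $nh^2/R_n(0)\to\infty$, then $R_n(h)\sim\rho_n(h)$.
\end{theorem}

Note that $d^2(\ell)/\ell^2$ is, up to constants, the Fisher information of the front averaged over a window of length $\ell$. In this sense the contamination blurs the front over the time $nh^2$. Either this time is $O(R_n(0))$ and the order of the error is unchanged, or it is much larger and part~iii) gives the exact constant.

\begin{proof}
We use four lemmas. All lemmas are proved in the next section.

\begin{lemma}\label{L1}
For any front, $D(\cdot,h)$ is continuous, and $D(r,h)>0$ if and only if $r>h/S$. For $k\geq1$,
\begin{equation}\label{conv}
D^2(kr,h)\geq kD^2(r,h)+2(k-1)\,c(r,h)\,h.
\end{equation}
For $h\leq1$ we have $h/S\leq\rho_n(h)\leq h/S+Cn^{-1/2}$, uniformly over the fronts.
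\end{lemma}

\begin{lemma}\label{L2}
Let $r\to0$. Suppose that either $2nD^2(r,h)<(1-2\alpha)^2$, or $c(r,h)\to0$ and $\limsup nD^2(r,h)<z^2$. Then $R_n(h)\geq r$ for large $n$.
\end{lemma}

\begin{lemma}\label{L3}
For any front, any $\eta\in(0,1]$ and all small $r$, there is an estimator $T$ such that, for all $\vt\in\Theta$ and $\lambda_*\in\cU(\vt,h)$,
\[
\Pb_{\lambda_*}\bigl(|T-\vt|>(1+\eta)r\bigr)\leq2\sum_{j\geq0}\exp\Bigl\{-\Bigl(1+\frac{j\eta}2\Bigr)\frac{nD^2(r,h)}2\Bigr\}.
\]
\end{lemma}

\begin{lemma}\label{L4}
Let the front be unimodal. Suppose that $r\to0$, that $nD^2(r,h)=z_1^2$ with a fixed $z_1>z$, and that $nc^2(r,h)\,r\to0$. Then $R_n(h)\leq r$ for large $n$.
\end{lemma}

Write $\rho=\rho_n(h)$. By Lemma~\ref{L1}, $\rho\to0$.

\emph{i)} By~\eqref{conv}, $nD^2(\rho/k,h)\leq z^2/k$ and $nD^2(k\rho,h)\geq kz^2$. For $k=k(\alpha)$ large enough, Lemma~\ref{L2} and Lemma~\ref{L3} with $\eta=1$ give $\rho/k\leq R_n(h)\leq2k\rho$.

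\emph{ii)} The function $d$ is nondecreasing and subadditive, and $D(r,0)\asymp d(2r)$. This settles the case $h=0$. For $h>0$, let $\chi_s$ be the uniform density on $[-s/2,s/2]$ and put
\[
q=\ln\frac{\lambda(\cdot+\rho)}{\lambda(\cdot-\rho)},\qquad l=nh^2,\qquad F=\sqrt n\,\|q*\chi_l\|_2.
\]
We take $r=\rho$ in~\eqref{lfd}, so that $q\asymp\Delta$ pointwise, and claim that $F\asymp1$. Since $\|\psi m\|_2\leq CD$ and $\|\nu*\chi_l\|_2\leq hl^{-1/2}=n^{-1/2}$, we have $F\leq C$. Conversely, let $t_0$ be a mode of $q$ and $A=[t_0-l,t_0+l]$. Then
\[
\int_Aq\leq\int_{|t-t_0|\leq3l/2}q*\chi_l\leq\sqrt3\,hF.
\]
By unimodality, $q(t)\leq(q*\chi_l)(t\mp l/2)$ when $\pm(t-t_0)>l$, so $\|q\1_{A^c}\|_2\leq F/\sqrt n$. As $D=z/\sqrt n$, we obtain
\[
D^2+ch=\int\psi\Delta\leq C\bigl(chF+DF/\sqrt n\bigr)\leq CF\,(ch+D^2),
\]
which proves the claim.

Let $s=\max(2\rho,l)$. We have $q=2\rho\,(\dd\ln\lambda)*\chi_{2\rho}$ almost everywhere, and $\chi_{2\rho}*\chi_l\geq\chi_s/2$. Together with Young's inequality this gives
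\[
1\asymp F\asymp\sqrt n\,\rho\,\|(\dd\ln\lambda)*\chi_s\|_2\asymp\sqrt n\,\rho\,d(s)/s.
\]
It remains to see that $s\asymp\ell$. Clearly $s\geq\ell$, with equality if $s=l$. If $s=2\rho$, the last display gives $nD^2(\rho,0)\leq C$, hence $\rho\leq C\rho_n(0)$ by~\eqref{conv}, and $s\leq C\ell$.

\emph{iii)} Now $\ell=nh^2$ and $\ell/\rho_n(0)\to\infty$. So $nd^2(\ell)\to\infty$ by~\eqref{conv}, and ii) gives $\rho=o(nh^2)$. Since $\rho\geq h/S$, also $nh\to\infty$. Fix $k\in(1,2]$. At $r=\rho/k$, inequality~\eqref{conv} yields
\[
nD^2(r,h)\leq z^2/k,\qquad c(r,h)\leq\frac{z^2}{2(k-1)nh}\longrightarrow0,
\]
and so $R_n(h)\geq\rho/k$ for large $n$ by Lemma~\ref{L2}.

For the upper bound, let $r$ solve $nD^2(r,h)=kz^2$, so that $r\leq k\rho$, and let $c=c(r,h)$. Passing to subsequences, we may suppose that $nch$ either tends to infinity or is bounded. In the first case $nD^2(kr,h)\to\infty$ by~\eqref{conv}, and Lemma~\ref{L3} with $\eta=k-1$ gives $R_n(h)\leq k^2r$. In the second case $nc^2r=(nch)^2\,r/(nh^2)\to0$, and Lemma~\ref{L4} gives $R_n(h)\leq r$. Hence $\limsup R_n(h)/\rho\leq k^3$, and we let $k\downarrow1$.
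\end{proof}

We turn to the front~\eqref{cusp}. Put $\gamma_x=(x+1)/(2x+1)$ and
\[
\Gamma_\kappa^2=\int\bigl[(v-1)_+^\kappa-v_+^\kappa\bigr]^2\dd v,\qquad
\varphi_n=\Bigl(\frac{\lambda_0}{a^2\Gamma_\kappa^2\,n}\Bigr)^{\frac1{2\kappa+1}},\qquad
h_n^*=n^{-\gamma_\kappa}.
\]
Let $W^H$ be a two-sided fractional Brownian motion with $H=\kappa+1/2$, and
\[
Z(u)=\exp\Bigl(W^H(u)-\frac{|u|^{2H}}2\Bigr),\qquad
\tilde u=\frac{\int uZ(u)\,\dd u}{\int Z},\qquad
q_r(x)=\frac{\int_{x-r}^{x+r}Z}{\int Z}.
\]
The variable $\tilde u$ is the limit of the normalized error of the asymptotically efficient Bayes estimators in the correct model (see~\cite{D03,DKKN18}). The function $Q(r)=\Ex\sup_xq_r(x)$ increases continuously and strictly from $0$ to $1$, and we define $\zeta$ by $Q(\zeta)=1-2\alpha$. Finally, put
\begin{equation}\label{rn}
B_\kappa=\frac{2\kappa^2}{(1-\kappa)(1-2\kappa)},\qquad
r_n(h,z)=\frac{h^{1-2\kappa}}{a(1-\kappa)}\Bigl(\frac{\lambda_0z^2}{B_\kappa\,n}\Bigr)^\kappa.
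\end{equation}

\begin{theorem}\label{T2}
For the front~\eqref{cusp} and $h\to0$, we have $R_n(h)\asymp\varphi_n+h^{1-2\kappa}n^{-\kappa}+h$. Moreover, $R_n(h)\sim\rho_n(h)$ whenever $h/h_n^*\to\infty$, and
\[
R_n(h)\sim\begin{cases}
\zeta\varphi_n,&\text{if } h/h_n^*\to0,\\
r_n(h,z),&\text{if } h/h_n^*\to\infty\text{ and }\sqrt n\,h\to0,\\
h/S,&\text{if }\sqrt n\,h\to\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
The pseudo likelihood based on the observations in an interval $I_n\subset[0,\tau]$ is
\[
L(x)=\exp\Bigl\{\int_{I_n}\ln\lambda(t-x)\,\dd N(t)-n\int_{I_n}\lambda(t-x)\,\dd t\Bigr\}.
\]

\begin{lemma}\label{L5}
For the front~\eqref{cusp}, define $\ell$ by $h=a(1-\kappa)r\ell^\kappa$. If $\ell\to0$ and $r/\ell\to0$, then $D^2(r,h)\sim B_\kappa h^2/(\lambda_0\ell)$.
\end{lemma}

\begin{lemma}\label{L6}
Let the parameters $(a,\kappa,\lambda_0)$ in~\eqref{cusp} depend on $n$ and converge in $(0,\infty)\times(0,1/2)\times(0,\infty)$. Let $\vt=\vt_n$, let $\UU_n$ be intervals whose ends tend to $-\infty$ and $+\infty$, with $\vt+\varphi_n\UU_n\subset I_n$, and suppose that $\int_{I_n}|\lambda_*-\lambda(\cdot-\vt)|=o(h_n^*)$. Then
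\[
Z_n(u)=\1_{\UU_n}(u)\,L(\vt+\varphi_nu)/L(\vt)
\]
converges in distribution to $Z$ in the locally uniform topology, and $\sup_ue^{|u|/C}Z_n(u)=O_\Pb(1)$ for some $C$.
\end{lemma}

We have $d^2(\ell)\asymp\min(\ell^{2\kappa+1},\ell)$ and $\rho_n(0)\asymp\varphi_n\asymp n(h_n^*)^2$. So the first two assertions follow from Theorem~\ref{T1}, and the third regime follows from Lemma~\ref{L1}. In the second regime, take $r=x\,r_n(h,z)$ with $x>0$ fixed. Lemma~\ref{L5} applies with $\ell=x^{-1/\kappa}B_\kappa nh^2/(\lambda_0z^2)$, because $r/\ell\asymp(h_n^*/h)^{2\kappa+1}$. It gives $nD^2(r,h)\to x^{1/\kappa}z^2$, whence $\rho_n(h)\sim r_n(h,z)$.

In the first regime take $I_n=[0,\tau]$. Without contamination and with the uniform prior on $\Theta$, the probability of $|T-\vt|\leq r\varphi_n$ is at most the expected largest posterior mass of an interval of length $2r\varphi_n$. By Lemma~\ref{L6} and dominated convergence this tends to $Q(r)$. Hence $\liminf R_n(h)/\varphi_n\geq\zeta$.

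Now let $r>\zeta$, and let $\Pi_n$ be the pseudo posterior for the uniform prior on $[0,\tau-\delta]$. Draw $T$ from the density proportional to $\Pi_n([x-r\varphi_n,x+r\varphi_n])^k$. By Lemma~\ref{L6}, along any sequence of $\vt\in\Theta$ and $\lambda_*\in\cU(\vt,h)$, the variable $(T-\vt)/\varphi_n$ converges in law to a variable $\xi_k$ whose conditional density given $Z$ is $q_r^k/\int q_r^k$. The law of $\xi_k$ is continuous and symmetric. Applying Bayes' formula in the uncontaminated model with this prior and passing to the limit, we get
\[
\Pb(|\xi_k|\leq r)=\Ex\,\frac{\int q_r^{k+1}}{\int q_r^k}.
\]
As $k\to\infty$, the right-hand side tends to $Q(r)>1-2\alpha$. For large $k$ both tails are therefore smaller than $\alpha$, and $R_n(h)\leq r\varphi_n$ for large $n$.
\end{proof}

So far the front and $h$ were known. Now let $a,\lambda_0,K>0$, $\kappa\in(0,1/2)$ and $\beta\in(\kappa,1]$. Let $\mathcal V(\vt,h)$ be the set of all $\lambda_*\geq0$ within $L^1$-distance $h$ of some function
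\begin{equation}\label{semi}
f(t)=a(t-\vt)_+^\kappa+g(t),\qquad g(\vt)=\lambda_0,\quad |g(t)-g(s)|\leq K|t-s|^\beta.
\end{equation}
For $K$ large enough, $\mathcal V(\vt,h)$ contains the set $\cU(\vt,h)$ of the front~\eqref{cusp}. The real intensities of~\cite{CDK22} are of the form~\eqref{semi} with $\beta=1$, so for them $h=0$. Put $z_n=\sqrt{2\ln\ln n}$.

\begin{theorem}\label{T3}
There is an estimator $\vt_n^\star$, depending on $\beta$ but not on $a,\kappa,\lambda_0,K,g$ or $h$, such that the following holds uniformly in $\vt\in\Theta$ and $\lambda_*\in\mathcal V(\vt,h)$.

i) If $h/h_n^*\to0$, then $(\vt_n^\star-\vt)/\varphi_n\Longrightarrow\tilde u$.

ii) Let $\eta\in(0,1)$ and let $\mathcal J\subset(\gamma_\beta,\gamma_\kappa)$ be a nondegenerate compact interval. Then, uniformly in $h=n^{-\gamma}$ with $\gamma\in\mathcal J$,
\[
\Pb_{\lambda_*}\bigl(|\vt_n^\star-\vt|>(1+\eta)\,r_n(h,z_n)\bigr)\longrightarrow0.
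\]
The last bound is exact even if the front~\eqref{cusp} is known: for any estimators $T_n$,
\begin{equation}\label{low}
\sup_{\gamma\in\mathcal J}\ \sup_{\vt\in\Theta}\ \sup_{\lambda_*\in\cU(\vt,n^{-\gamma})}
\Pb_{\lambda_*}\bigl(|T_n-\vt|>(1-\eta)\,r_n(n^{-\gamma},z_n)\bigr)\longrightarrow1.
\end{equation}
\end{theorem}

\begin{proof}
Put $b=n^{-1/(2\beta+1)}$, $e_n=b^\beta\ln^2n$ and $\ell_0=\varphi_n\ln^{10}n$.

\begin{lemma}\label{L7}
From $X_1,\dots,X_{n_1}$, $n_1=\lfloor n/\ln n\rfloor$, and $\beta$, one can construct estimators $\tilde\vt,\tilde a,\tilde\kappa,\tilde\lambda_0$ such that, uniformly over $\vt\in\Theta$ and $\lambda_*\in\mathcal V(\vt,n^{-\gamma_\beta})$, with probability tending to one,
\begin{equation}\label{pilot}
b^{\kappa-1}|\tilde\vt-\vt|+b^\kappa|\tilde\kappa-\kappa|+|\tilde ab^{\tilde\kappa}-ab^\kappa|+|\tilde\lambda_0-\lambda_0|\leq Ce_n.
\end{equation}
\end{lemma}

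\begin{lemma}\label{L8}
Let the front~\eqref{cusp} be known, with converging parameters as in Lemma~\ref{L6}. Let $I_n$ be a known interval with half-length $w\sim b\ln^{-5}n$ and center $\vt+o(w)$, and let $\int_{I_n}|\lambda_*-\lambda(\cdot-\vt)|\leq h$. There is an estimator $T$, based on the observations in $I_n$ and not depending on $h$, such that

a) $T-\vt=o_\Pb(\ell_0)$ if $h\leq h_n^*$;

b) $|T-\vt|\leq(1+o_\Pb(1))\,r_n(h,z_n)$ if $h=n^{-\gamma+o(1)}$ with $\gamma_\beta<\gamma<\lim\gamma_\kappa$.
\end{lemma}

It is enough to argue along arbitrary sequences of $\vt,\lambda_*,h$ (with $\gamma$ convergent in case~ii) and of values of the preliminary estimators satisfying~\eqref{pilot}. Condition on these values, and keep only the last $n-n_1\sim n$ trajectories, restricted to $I_n=[\tilde\vt-w,\tilde\vt+w]$ with $w=b\ln^{-5}n$. Since $\beta>\kappa$, inequality~\eqref{pilot} gives
\[
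\tilde\vt-\vt=o(w),\qquad(\tilde\kappa-\kappa)\ln n\to0,\qquad\tilde a\to a,\qquad\tilde\lambda_0\to\lambda_0.
\]
So $\varphi_n$, $h_n^*$ and $r_n(h,z_n)$ change only by factors $1+o(1)$ when the estimated parameters are used. By~\eqref{pilot} again, $\tilde f(t)=\tilde\lambda_0+\tilde a(t-\vt)_+^{\tilde\kappa}$ satisfies $|\tilde f-f|\leq Ce_n$ on $I_n$.

Replace $\lambda_*$ on $I_n$ by $\lambda_*\tilde f/f$. The squared Hellinger distance between the two laws of the observations is at most $Cn(w+h)e_n^2\to0$, and the new intensity is within $L^1(I_n)$-distance $h(1+o(1))$ of $\tilde f$. We may thus apply Lemmas~\ref{L6} and~\ref{L8} to the front with the estimated parameters. With $T$, $L$ and $\ell_0$ computed for this front, define
\[
\vt_n^\star=\int_{T-\ell_0}^{T+\ell_0}xL(x)\,\dd x\Big/\int_{T-\ell_0}^{T+\ell_0}L(x)\,\dd x.
\]
Part~i) follows from Lemma~\ref{L8}\,a) and Lemma~\ref{L6} with $\UU_n=[-2\ln^{10}n,2\ln^{10}n]$. Part~ii) follows from Lemma~\ref{L8}\,b), because there $|\vt_n^\star-T|\leq\ell_0=o(r_n(h,z_n))$.

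To prove~\eqref{low}, choose $k\asymp\ln n$ levels $h_j\in\{n^{-\gamma}:\gamma\in\mathcal J\}$ such that the numbers $r_j=r_n(h_j,z_n)$ satisfy $r_{j+1}=4r_j/\eta$. Let $\vt_0$ be the center of $\Theta$, $x=1-\eta/2$, $s_j=xr_j/2$ and $\vt_j=\vt_0-2s_j$. The events $A_j=\{|T_n-\vt_j|\leq(1-\eta)r_j\}$ are disjoint. Let $\Pb_0$ correspond to the intensity $\lambda(\cdot-\vt_0)$. Taking $\psi,m,\nu$ for the pair $(s_j,h_j/2)$ and placing the origin at $\vt_0-s_j$, let $\Pb_j$ correspond to
\[
\lambda(\cdot+s_j)-2\nu=\lambda(\cdot-s_j)+2\psi m.
\]
This intensity belongs to $\cU(\vt_j,h_j)$. Since $\sup\Delta\to0$, under $\Pb_j$ the variable $\ln(\dd\Pb_j/\dd\Pb_0)$ has mean and variance equivalent to $2nD^2$ and $4nD^2$, where $D=D(s_j,h_j/2)$. By Lemma~\ref{L5}, $2nD^2\sim x^{1/\kappa}\ln\ln n$ uniformly in $j$. For $x^{1/\kappa}<y<1$, Chebyshev's inequality gives
\[
\frac1k\sum_j\Pb_j(A_j)\leq\max_j\Pb_j\Bigl(\ln\frac{\dd\Pb_j}{\dd\Pb_0}>y\ln\ln n\Bigr)+\frac{(\ln n)^y}k\sum_j\Pb_0(A_j)\longrightarrow0.\qedhere
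\]
\end{proof}

\section{Proofs of the lemmas}

Estimators are given an arbitrary value on the events where their definitions below make no sense.

\begin{proof}[Proof of Lemma~\ref{L1}]
We have $-\partial_yG(r,y)=\int m\1_{\{\Delta>ym\}}$ for almost all $y$. Integration by parts gives
\begin{equation}\label{DG}
D^2(r,h)=-\int_0^c2y\,\partial_yG(r,y)\,\dd y=2\int_0^1\bigl(G(r,y)-h\bigr)_+\,\dd y.
\end{equation}
Further, for $y\in[0,1]$,
\[
2G(r,y)=\int_0^\infty\!\!\int\1\bigl\{(1+y)\lambda(t-r)\leq v<(1-y)\lambda(t+r)\bigr\}\,\dd t\,\dd v.
\]
If the sets $\{(1+y)\lambda\leq v\}$ and $\{(1-y)\lambda>v\}$ are both nonempty, they are disjoint half-lines at some distance $p\geq0$, and the inner integral equals $(2r-p)_+$. Otherwise it is zero. So $G(\cdot,y)$ is convex and vanishes at $0$. Therefore $D^2(\cdot,h)$ is convex and continuous, and
\[
D^2(kr,h)\geq2\int_0^c\bigl(kG(r,y)-h\bigr)\,\dd y=kD^2(r,h)+2(k-1)ch.
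\]
By~\eqref{DG}, $D>0$ exactly when $Sr>h$. In this case, as $\psi$ vanishes outside $[-r,\delta+r]$,
\[
Sr-h=\int\psi m\leq D\sqrt{(\lambda_0+S)(\delta+2r)},
\]
which gives the bounds on $\rho_n(h)$.
\end{proof}

In the next two proofs we put
\begin{equation}\label{V}
\phi=\frac12\ln\frac{1+\psi}{1-\psi},\qquad V=\int\phi\,\dd N-n\int\psi m.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L2}]
Place the origin at the center of $\Theta$, and let $\Pb_\pm$ correspond to the intensities $m(1\pm\psi)$. By~\eqref{lfd} these belong to $\cU(\mp r,h)$. If $R_n(h)<r$, the sign of a suitable estimator is a test between $\Pb_+$ and $\Pb_-$ whose errors sum to at most $2\alpha$.

The Hellinger affinity of $\Pb_\pm$ is $\exp\{-n\int m(1-\sqrt{1-\psi^2})\}\geq e^{-nD^2}$. So the errors of any test sum to at least $1-\sqrt{2n}\,D$, which proves the first case.

In the second case we may now suppose that $\sqrt n\,D\to z_0\in(0,z)$. We have $\ln(\dd\Pb_+/\dd\Pb_-)=2V$. Under $\Pb_\pm$, the mean of $V$ is $\pm nD^2(1+O(c))$ and its variance is $nD^2(1+O(c))$. As $\sup\phi\to0$, $V$ is asymptotically normal. The smallest sum of errors thus tends to $2\Phi(-z_0)>2\alpha$.
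\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We may suppose that $D(r,h)>0$. For $x<y$ in $[0,\tau-\delta]$ with $s=(y-x)/2\geq r$, let $V_{x,y}$ be the statistic~\eqref{V} for the pair $(s,h)$, with the origin at $(x+y)/2$.

If $\vt\leq x$, the theoretical intensity is at least $\lambda(\cdot+s)$. The function $1-e^{-\phi}$ is nonnegative and takes its maximal value wherever $\nu>0$, and $\int\nu=h$. Hence, for $\lambda_*\in\cU(\vt,h)$,
\[
\int(1-e^{-\phi})\lambda_*\geq\int(1-e^{-\phi})\bigl(\lambda(\cdot+s)-\nu\bigr)=\int m\bigl(1+\psi-\sqrt{1-\psi^2}\bigr).
\]
It follows that $\Pb(V_{x,y}\leq0)\leq\Ex e^{-V_{x,y}}\leq e^{-nD^2(s,h)/2}$. If $\vt\geq y$, the same argument gives $\int(e^\phi-1)\lambda_*\leq\int(e^\phi-1)m(1-\psi)$, and so the same bound holds for $\Pb(V_{x,y}\geq0)$.

Cover $\Theta$ by a grid of step $\eta r$ lying in $[0,\tau-\delta]$. Accept a cell $[x',x'']$ if $V_{x'',y}>0$ for all grid points $y\geq x''+2r$ and $V_{x,x'}<0$ for all grid points $x\leq x'-2r$. The gap between two accepted cells is less than $2r$, so their convex hull has length at most $2(1+\eta)r$. Let $T$ be its midpoint. Then $|T-\vt|\leq(1+\eta)r$ if a cell containing $\vt$ is accepted. The $j$-th test on either side of this cell ($j\geq0$) has $s\geq(1+j\eta/2)r$, and we conclude by~\eqref{conv} and the union bound.
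\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
All estimates below are uniform in $\vt$ and $\lambda_*\in\cU(\vt,h)$. We have $h\leq Sr$ and $z_1^2=nD^2\leq nSr$, so $c\to0$. Put
\[
U(x)=\int\psi(t-x)\bigl[\dd N(t)-n\,m(t-x)\,\dd t\bigr],\qquad \xi(x)=U(x)-\Ex U(x).
\]
By the monotonicity of $\lambda$ and~\eqref{lfd}, $\Ex U(x)\geq n(\int\psi\Delta-ch)=z_1^2$ for $x\geq\vt+r$. Similarly, $\Ex U(x)\leq-z_1^2$ for $x\leq\vt-r$. Since $|\lambda-m|\leq\Delta$, the variance of $\xi(\vt)$ differs from $z_1^2$ by at most $nc^2(Sr+h)\to0$. Hence $\xi(\vt)\Longrightarrow\mathcal N(0,z_1^2)$.

Choose $k\to\infty$ so slowly that $kr\to0$ and $knc^2r\to0$. The function $\Delta/m$ is an increasing function of $\lambda(\cdot+r)/\lambda(\cdot-r)$. So for $0<y<c$ the set $\{\psi>y\}$ is an interval, with ends $p_y\leq p'_y$, and
\[
\xi(x)=\int_0^c\bigl[\pi(p'_y+x)-\pi(p_y+x)\bigr]\,\dd y.
\]
Doob's inequality gives
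\[
\Ex\sup_{|x-\vt|\leq5kr}|\xi(x)-\xi(\vt)|\leq Cc\sqrt{n(kr+h)}\longrightarrow0.
\]

By Lemma~\ref{L3} and~\eqref{conv}, there is an estimator $T_0$ with $\Pb(|T_0-\vt|\leq2kr)\to1$. Let $T$ be the infimum of the points of $[T_0-3kr,T_0+3kr]$ at which $U>0$, or the right end of this interval if there are none. Suppose that $|T_0-\vt|\leq2kr$. Then $T>\vt+r$ implies $\xi(\vt+r)\leq-z_1^2$, and $T<\vt-r$ implies $\xi(x)>z_1^2$ for some $x$ with $|x-\vt|\leq5kr$. Both events have probability at most $\Phi(-z_1)+o(1)$, and $\Phi(-z_1)<\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
Substitute $t=\ell u$ and $y=vh/\ell$ in~\eqref{DG}. For $u\neq0$,
\[
\frac\ell h\,\Delta(\ell u)\longrightarrow\frac{\kappa}{1-\kappa}\,u^{\kappa-1}\1_{\{u>0\}},\qquad m(\ell u)\longrightarrow\lambda_0.
\]
Moreover $m\geq\lambda_0$ and $\Delta(t)\leq Cr|t|^{\kappa-1}$. By dominated convergence,
\[
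\frac{G(r,vh/\ell)}h\longrightarrow\int_0^\infty\Bigl(\frac{\kappa u^{\kappa-1}}{1-\kappa}-v\lambda_0\Bigr)_+\dd u=\Bigl(\frac{v_0}v\Bigr)^{\frac\kappa{1-\kappa}},\qquad v_0=\frac{\kappa}{(1-\kappa)\lambda_0},
\]
and the left-hand side is at most $Cv^{-\kappa/(1-\kappa)}$. As $\kappa<1/2$, dominated convergence applies once more:
\[
\frac{\ell D^2}{h^2}\longrightarrow2\int_0^{v_0}\Bigl[\Bigl(\frac{v_0}v\Bigr)^{\frac\kappa{1-\kappa}}-1\Bigr]\dd v=\frac{2\kappa v_0}{1-2\kappa}=\frac{B_\kappa}{\lambda_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
Write $\lambda^u=\lambda(\cdot-\vt-\varphi_nu)$ and suppose first that $\lambda_*=\lambda^0$. In this case the argument is that of~\cite{IH81,D03}. Since $|\lambda(x)-\lambda(y)|\leq a|x_+^\kappa-y_+^\kappa|$, the substitution $t=\vt+\varphi_ns$ gives
\[
\sup|\lambda^u-\lambda^0|\leq a|\varphi_nu|^\kappa,\qquad n\int_{I_n}\frac{(\lambda^u-\lambda^v)^2}{\lambda^0}\longrightarrow|u-v|^{2H}.
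\]
The central limit theorem for Poisson integrals then yields the convergence of the finite dimensional distributions. For all $u,v\in\UU_n$, the last integral (with the factor $n$) lies between $|u-v|^{2H}/C$ and $C|u-v|^{2H}$; for the lower bound, integrate between the two change-points only. Consequently
\[
\Ex\bigl[Z_n^{1/2}(u)-Z_n^{1/2}(v)\bigr]^2\leq C|u-v|^{2H},\qquad \Ex Z_n^{1/2}(u)\leq e^{-|u|^{2H}/C}.
\]
As $2H>1$, Kolmogorov's chaining argument gives tightness on compact sets. On a grid of step $\eta\leq1$, it also gives
\[
\Ex\sup_{[k,k+1]}Z_n^{1/2}\leq C\eta^{-1}e^{-|k|/C}+C\eta^{\kappa}.
\]
With $\eta=e^{-|k|/(2C)}$ this is exponentially small in $|k|$, which proves the tail bound.

In the general case, couple $N$ with a process of intensity $n\lambda^0$ so that they differ on $I_n$ by a Poisson number of points with mean $o(nh_n^*)$. Each of these points changes $\ln Z_n(u)$ by at most $C|\varphi_nu|^\kappa$, and $nh_n^*\varphi_n^\kappa\asymp1$. So $\ln Z_n(u)$ changes by at most $o_\Pb(1)|u|^\kappa$ simultaneously for all $u$, and both conclusions are preserved.
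\end{proof}

The last two proofs use the following fact. If $\lambda_*$ is within $L^1$-distance $h\leq1$ of a bounded function, then, with probability tending to one,
\begin{equation}\label{mod}
|\pi(t)-\pi(s)|\leq C\ln n\,\sqrt{n(|t-s|+h)+1}\qquad\text{for all }s,t.
\end{equation}
Indeed, split the interval of observation into $O(n)$ cells on each of which $n\int\lambda_*\leq1$. Apply Bernstein's inequality to the $O(n^2)$ unions of consecutive cells, and use the monotonicity of $N$.

\begin{proof}[Proof of Lemma~\ref{L7}]
Let $\bar X$ be the average of the first $n_1$ trajectories. We have $n^{-\gamma_\beta}=b^{1+\beta}=\sqrt{b/n}$. So by~\eqref{mod} we may suppose that
\[
\Bigl|\bar X(t)-\bar X(s)-\int_s^tf\Bigr|\leq be_n\qquad\text{for }|t-s|\leq7b.
\]
Let $x_0$ maximize over $x\in\Theta$ the expression
\[
\bar X(x+b)-2\bar X(x)+\bar X(x-b)=\frac{ab^{1+\kappa}}{1+\kappa}\Bigl[p\Bigl(\frac{x-\vt}b\Bigr)+O(e_nb^{-\kappa})\Bigr],
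\]
where $p(u)=(u+1)_+^{1+\kappa}-2u_+^{1+\kappa}+(u-1)_+^{1+\kappa}$. We have $p(0)=1$, $p(u)=0$ for $u\leq-1$, and $p(u)\leq\kappa(1+\kappa)\leq3/4$ for $u\geq2$. Hence $v=(\vt-x_0)/b\in[-2,1]$.

Put $Y_j=[\bar X(x_0+jb)-\bar X(x_0-3b)]/b$ and $\tilde\lambda_0=Y_{-2}$, so that $\tilde\lambda_0=\lambda_0+O(e_n)$. With $A=ab^\kappa/(1+\kappa)$,
\[
y_j:=\ln\bigl(Y_j-(j+3)\tilde\lambda_0\bigr)=\ln A+(1+\kappa)\ln(j-v)+O(e_nb^{-\kappa}),\qquad j=2,3,4.
\]
Let $(\tilde A,\tilde\kappa,\tilde v)$ solve these three equations with the remainders omitted. The function $l(s)=\ln(1+1/s)=\int_0^1(s+x)^{-1}\dd x$ satisfies $(\ln l)''>0$. So the right-hand side of
\[
\frac{y_3-y_2}{y_4-y_3}=\frac{l(2-\tilde v)}{l(3-\tilde v)}
\]
has a nonvanishing derivative in $\tilde v<2$. The solution therefore exists, is unique, and satisfies $\tilde v-v=O(e_nb^{-\kappa})$. The same bound follows for $\tilde\kappa-\kappa$ from $y_3-y_2$, and for $\ln(\tilde A/A)$ from $y_2$. It remains to put $\tilde\vt=x_0+b\tilde v$ and $\tilde a=(1+\tilde\kappa)\tilde Ab^{-\tilde\kappa}$.
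\end{proof}

\begin{proof}[Proof of Lemma~\ref{L8}]
\emph{The estimator.} Put $\eps=(\ln\ln n)^{-1/10}$, so that $z_n=\sqrt2\,\eps^{-5}$, and
\[
\omega(u)=\min(1,u^{\kappa-1})\1_{\{0<u<\ln n\}},\qquad J=\frac{1-\kappa}{1-2\kappa},\qquad \sigma_\ell^2=\frac{\lambda_0\ell\,\|\omega\|_2^2}n\sim\frac{2J\lambda_0\ell}n.
\]
Let $\cL$ be the set of the numbers $\ell_0(1+\eps)^j$, $j\geq0$, not exceeding $w\ln^{-2}n$. For $\ell\in\cL$ and $x$ in the middle half of $I_n$, put
\[
U_\ell(x)=\int\omega\Bigl(\frac{t-x}\ell\Bigr)\Bigl[\frac{\dd N(t)}n-\lambda(t-x)\,\dd t\Bigr].
\]
Say that $x$ \emph{passes} at scale $\ell$ if $|U_\ell(x)|\leq(1+2\eps)z_n\sigma_\ell$. Let $\hat\ell$ be the smallest element of $\cL$ such that some $x$ passes at all scales $\ell\geq\hat\ell$ of $\cL$, and let $T_0$ be a measurable choice of such an $x$. Let $\check\ell$ be the smallest element of $\cL$ not less than $\hat\ell/\eps$. We define
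\[
T_\ell=T_0-\frac{U_\ell(T_0)}{aJ\ell^\kappa},\qquad T=\operatorname{median}\bigl(T_0,T_{\hat\ell},T_{\check\ell}\bigr).
\]

\emph{Linearization.} Let $\xi_\ell(x)=U_\ell(x)-\Ex U_\ell(x)$. Then
\begin{equation}\label{dec}
\Bigl|U_\ell(x)-a\ell^{1+\kappa}\mu\Bigl(\frac{x-\vt}\ell\Bigr)-\xi_\ell(x)\Bigr|\leq h,\qquad \mu(v)=\int\omega(u)\bigl[(u+v)_+^\kappa-u_+^\kappa\bigr]\dd u.
\end{equation}
The function $\mu$ is nondecreasing, $|\mu'(v)-\mu'(0)|\leq2|v|^\kappa$, and $\mu'(0)=J+O(\ln^{2\kappa-1}n)$. Hence
\begin{equation}\label{lin}
\mu(v)=Jv\bigl(1+o(\eps^2)\bigr)\qquad\text{for }|v|\leq\ln^{-3}n.
\end{equation}
We work on the event~\eqref{mod}. Consider a scale $\ell\in\cL$ with $h\leq\ell^{1+\kappa}\ln^{-4}n$. Writing $\omega$ as a mixture of indicators of intervals, we get $\sup_x|\xi_\ell(x)|\leq C\ln^{3/2}n\,\sqrt{\ell/n}$. Also $\sqrt{\ell/n}\leq C\ell^{1+\kappa}\ln^{-5}n$, because $\ell\geq\ell_0$. So if $x$ passes at this scale, \eqref{dec} gives $|\mu((x-\vt)/\ell)|\leq C\ln^{-7/2}n$. The monotonicity of $\mu$, \eqref{lin}, and then~\eqref{mod} once more, yield
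\begin{equation}\label{loc}
|x-\vt|\leq\ell\ln^{-3}n,\qquad|\xi_\ell(x)-\xi_\ell(\vt)|\leq C\sigma_\ell\ln^{-1/2}n.
\end{equation}

\emph{The selected scale.} Put $\ell_h=B_\kappa nh^2/(\lambda_0z_n^2)$. For $\ell\in\cL$ with $\ell\geq C\eps^{-2}\ell_h$ we have $h\leq\eps z_n\sigma_\ell$. At these scales the variance of $\xi_\ell(\vt)$ is $\sigma_\ell^2(1+O(w^\kappa+h/\ell))$, and $w^\kappa$, $h/\ell$ and $z_n/(n\sigma_\ell)$ are bounded by a negative power of $n$. Bernstein's inequality gives
\[
\Pb\bigl(|\xi_\ell(\vt)|>(1+\eps)z_n\sigma_\ell\bigr)\leq2(\ln n)^{-1-\eps}.
\]
There are $O(\eps^{-1}\ln n)$ scales, and $\eps^{-1}(\ln n)^{-\eps}\to0$. So with probability tending to one $\vt$ passes at all these scales, and
\begin{equation}\label{hat}
\hat\ell\leq\max\bigl(\ell_0,\,C\eps^{-2}\ell_h\bigr).
\end{equation}

\emph{Case a).} Here $\ell_h\leq C\varphi_n$, so $\hat\ell=\ell_0$. By~\eqref{loc}, $T_0-\vt=o(\ell_0)$. Moreover $|T_{\hat\ell}-T_0|\leq Cz_n\sigma_{\ell_0}\ell_0^{-\kappa}=o(\ell_0)$, and $T$ lies between $T_0$ and $T_{\hat\ell}$.

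\emph{Case b).} Now $\ell_h/\ell_0$, $w/\ell_h$ and $\ell_h^{1+\kappa}/h$ grow as powers of $n$. Write $r=r_n(h,z_n)$. From~\eqref{rn},
\[
\frac h{aJ\ell_h^\kappa}=(1-2\kappa)\,r,\qquad\frac{z_n\sigma_\ell}{aJ\ell^\kappa}\sim2\kappa\,r\,\Bigl(\frac\ell{\ell_h}\Bigr)^{\frac12-\kappa}.
\]
By the definition of $T_0$, for all $\ell\geq\hat\ell$ in $\cL$,
\begin{equation}\label{A}
|T_\ell-T_0|\leq(2\kappa+o(1))\,r\,(\ell/\ell_h)^{\frac12-\kappa}.
\end{equation}
Let $\cL'=\cL\cap[\ell_h,\eps^{-4}\ell_h]$. For large $n$ this set has at most $\eps^{-2}$ elements, so $\max_{\cL'}|\xi_\ell(\vt)|/\sigma_\ell=O_\Pb(\eps^{-1})$. On $\cL'$ we also have $\sigma_\ell\ell^{-\kappa}\leq C\eps^{-2}r/z_n\leq C\eps^3r$. Thus \eqref{dec}--\eqref{loc} give, uniformly over $\ell\in\cL'$ with $\ell\geq\hat\ell$,
\[
|T_\ell-\vt|\leq\frac h{aJ\ell^\kappa}+o(\eps^2)\,|T_0-\vt|+o_\Pb(r).
\]
By~\eqref{A}, $|T_0-\vt|\leq|T_\ell-\vt|+C\eps^{-2}r$. For these $\ell$ we therefore have
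\begin{equation}\label{B}
|T_\ell-\vt|\leq(1-2\kappa)\,r+o_\Pb(r).
\end{equation}

Call a point good if it is within $r+o_\Pb(r)$ of $\vt$. If $\hat\ell\geq\ell_h$, then $\hat\ell,\check\ell\in\cL'$ by~\eqref{hat}, so $T_{\hat\ell}$ and $T_{\check\ell}$ are good by~\eqref{B}. If $\hat\ell<\ell_h$, then \eqref{A} and~\eqref{B} at the smallest scale of $\cL'$ show that $T_0$ is good. In this case, either $\hat\ell\geq\eps\ell_h$, so that $\check\ell\in\cL'$ and $T_{\check\ell}$ is good, or $\hat\ell<\eps\ell_h$, so that $T_{\hat\ell}=T_0+o(r)$ by~\eqref{A}. Two of the three points are always good, and hence so is their median.
\end{proof}

\section{Discussion}

In the model of~\cite{CDK22}, Theorem~\ref{T3}\,i) gives a consistent estimator with the rate $n^{-1/(2\kappa+1)}$ and the limit law available to a statistician who knows the real signal. The same is true if the level is an unknown positive Lipschitz function of time, the noise is nonconstant and Lipschitz, and $\kappa$ is unknown. So the inconsistency and the slow rate found there are properties of the p-MLE. Under arbitrary contamination the p-MLE is not optimal either.

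\begin{proposition}
For the front~\eqref{cusp}, let $\vt$ be interior to $\Theta$, $h\to0$ and $h/h_n^*\to\infty$. There exist $\lambda_*\in\cU(\vt,h)$ and $\eta'>0$ such that the p-MLE $\hat\vt_n$ satisfies $\Pb(|\hat\vt_n-\vt|>\eta'h^{1/(1+\kappa)})\to1$.
\end{proposition}

\begin{proof}
Put $s=h^{1/(1+\kappa)}$ and $A_n=ns^{2\kappa+1}=nhs^\kappa\to\infty$. Add to the theoretical intensity a mass $h$ spread over $[\vt-\eta s/2,\vt]$. This produces $nh(1+o_\Pb(1))$ extra points. At $x=\vt-\eta s$ they contribute at least $\eta^\kappa A_n/C$ to $\ln(L(x)/L(\vt))$, while the uncontaminated part has mean and variance $O(\eta^{2\kappa+1}A_n)$. For small $\eta$, the sum exceeds $\eta^\kappa A_n/(2C)$ with probability tending to one. On $|x-\vt|\leq\eta's$, the sum is at most $C(\eta')^\kappa A_n+O_\Pb(1)$ by Lemma~\ref{L6}. It remains to take $\eta'$ small.
\end{proof}

By Theorem~\ref{T2}, $h^{1/(1+\kappa)}/R_n(h)\to\infty$ throughout this range. For example, at $h=n^{-1/2}$ the p-MLE can err by $n^{-1/(2+2\kappa)}$, while the minimax error is of order $n^{-1/2}$.

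Theorem~\ref{T1} also covers the borderline fronts. For $\kappa=1/2$ we have $d^2(\ell)\asymp\ell^2\ln(1/\ell)$ for small $\ell$. So, as long as $nh^2\to0$, the error is of order $(n\ln(1/\ell))^{-1/2}$ with $\ell=\max\{nh^2,(n\ln n)^{-1/2}\}$. For a linear front of vanishing duration $\delta_n$, the error is of order $n^{-1}+\sqrt{\delta_n/n}+h$. In both cases $\rho_n(h)$ gives the exact constant once $nh^2/R_n(0)\to\infty$.

Three questions are not settled here. In the transition zone $nh^2\asymp R_n(0)$ we determine only the order of the minimax error. For monotone fronts which are not unimodal we also obtain only its order. Finally, Theorem~\ref{T3} concerns convergence in distribution and in probability, and makes no claim about moments.

\end{document}
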